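\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Prox}{\mathrm{Prox}}

\title{A short convergence proof for the stochastic primal dual fixed point method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Zhu and Zhang for the stochastic primal dual fixed point method (SPDFP), including its $\OO(k^{-\alpha})$ rate. The whole primal dual part of the argument is the inequality $\|U\|^2+\|V\|^2\le\|U+V\|^2$ for two explicit vectors with nonnegative inner product. Bounded and unbounded gradients are treated together, and the noise constants are halved. The proof also shows that the best rate, $\OO(1/k)$, needs no rank condition on the linear transform.
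\end{abstract}

\noindent\textbf{Key words.} Stochastic gradient; primal dual method; composite optimization; convergence rate.

\section{Introduction.}
We revisit the convergence theory of the stochastic primal dual fixed point method (SPDFP) of Zhu and Zhang \cite{ZZ} for the problem
\begin{equation}\label{pb}
x^*=\underset{x\in\R^d}{\arg\min}\ f_1(Bx)+f_2(x),
\qquad f_2(x)=\frac1n\sum_{i=1}^n\phi_i(x).
\end{equation}
Here $B:\R^d\to\R^m$ is linear, $f_1$ is convex and lower semi-continuous, and $f_1\circ B$ is proper. The $\phi_i$ are convex and differentiable, and $f_2$ is $\nu$-strongly convex with $\nu>0$. A typical instance is a ridge-regularized square or logistic loss with the penalty $\mu\|Bx\|_1$.

\subsection{Motivation.}
SPDFP samples a few of the gradients $\nabla\phi_i$ at each step and never evaluates the proximity operator of $f_1\circ B$. For step sizes $\gamma_k=c/k^\alpha$, $\alpha\in(0,1]$, and $B$ of full row rank, the main theorem of \cite{ZZ} states that a primal dual error $a_k\ge\E\|x_k-x^*\|^2$ satisfies
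\[
a_{k+1}\le(1-\nu\gamma_k)a_k+M\gamma_k^2
\]
from an explicit index on, with an explicit $M$. Hence $a_k=\OO(k^{-\alpha})$, provided that $\nu c>1$ when $\alpha=1$. For arbitrary $B$ and $\alpha>1/2$, the conclusion is $\liminf_k\E\|x_k-x^*\|^2=0$.

For the stochastic proximal gradient method, the nonsmooth term is removed from such an analysis in one line, by non-expansiveness. Our aim is a proof for SPDFP in which it is removed as quickly.

\subsection{Recent work.}
The deterministic iteration is due to Loris and Verhoeven \cite{LV}, Chen, Huang and Zhang \cite{CHZ}, and Drori, Sabach and Teboulle \cite{DST}. Rosasco, Villa and V\~u \cite{RVV16} studied it with stochastic gradients. They proved ergodic gap bounds, and almost sure convergence under summable variances. Salim et al.\ \cite{SCMR} analyzed variance-reduced versions through Davis--Yin splitting. Condat and Richt\'arik \cite[Theorem 2]{CR} obtained a linear rate for exact gradients and full row rank, with the same dual contraction factor as below.

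Closest to our argument is the device of O'Connor and Vandenberghe \cite{OV}, who complete $BB^T$ to a multiple of the identity. Condat, Malinovsky and Richt\'arik \cite{CMR} applied it to this family of methods with variable steps. They pass to a lifted problem and invoke the theory of Davis--Yin splitting, leaving stochastic gradients for future work. Table \ref{tab1} compares these results. The only earlier proof that we know of the theorem in question is the one in \cite{ZZ}.

\begin{table}[ht]
\centering
\caption{Related analyses of the iteration}\label{tab1}
\smallskip
\begin{tabular}{llll}
\hline\hline
Work & Gradient & Step size & Conclusion\\
\hline
\cite{RVV16} & stochastic & variable & ergodic gap, almost sure convergence\\
\cite{SCMR} & variance-reduced & constant & ergodic gap, linear rates\\
\cite{CR} & exact & constant & linear rate\\
\cite{CMR} & exact & decreasing & last iterate, $\OO(k^{-2})$\\
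\cite{ZZ}, this paper & stochastic & $c/k^\alpha$ & last iterate, $\OO(k^{-\alpha})$\\
\hline
\end{tabular}
\end{table}

That proof first derives a step-dependent fixed point equation for a rescaled copy of $f_1$. It then expands the primal and dual errors separately and recombines them through a long cancellation. The stochastic estimate is carried out once for each set of hypotheses, and the rate is imported from \cite[Lemma 4.4]{RVV14}.

Here the fixed point equation, the rescaling and the expansions are replaced by the sign of one inner product (Lemma \ref{key}). We borrow the matrix completion from \cite{OV,CMR}, but need neither a lifted problem nor any splitting theory. The stochastic estimate is made once, and the required facts about sequences are proved in a few lines. The error $a_k$ is that of \cite{ZZ}, and Lemma \ref{key} is a pathwise form of their Lemma 4.1; our contribution is the shorter route.

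\subsection{Organization of this paper.}
Section 2 collects textbook facts and a lemma on sequences. Section 3 recalls the algorithm, and Section 4 contains the proof. Conclusions follow in Section 5. The Appendix matches our bounds with the closed forms in \cite{ZZ} and treats a degenerate case that the original proof does not cover.

\section{Preliminaries.}
All norms are Euclidean. Let $f$ be proper, convex and lower semi-continuous, and let $t>0$. The point $y=\Prox_{tf}(w)$ minimizes $tf+\frac12\|\cdot-w\|^2$, so $(w-y)/t\in\partial f(y)$. The sub-differential is monotone: $\langle y-y',v-v'\rangle\ge0$ whenever $v\in\partial f(y)$ and $v'\in\partial f(y')$. For differentiable convex $f$ we have \cite[Section 2.1]{Nes}
\begin{equation}\label{std}
\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge
\begin{cases}
\nu\|x-x'\|^2 & \text{if $f$ is $\nu$-strongly convex,}\\
\beta\|\nabla f(x)-\nabla f(x')\|^2 & \text{if $\nabla f$ is $\frac1\beta$-Lipschitz.}
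\end{cases}
\end{equation}

Estimates of the following kind go back to Chung \cite{Chung}. The use of an intermediate index $\ell$ follows Bach and Moulines \cite{BM}.

\begin{lemma}\label{seq}
Let $(s_k)_{k\ge K}$ be nonnegative, where $K\ge1$, and let $D\ge0$ and $\theta>0$.
\begin{itemize}
\item[(a)] If $s_{k+1}\le(1-\eta_k)s_k+D\eta_k^2$ for $k\ge K$, with $\eta_k\in(0,1]$ nonincreasing, then
\[
s_{k+1}\le D\eta_\ell+\Big(s_K+D\sum_{j=K}^{k-1}\eta_j^2\Big)\exp\Big(-\sum_{j=\ell}^k\eta_j\Big),\qquad K\le\ell\le k.
\]
\item[(b)] If $s_{k+1}\le\exp(-\theta/k)s_k+\varepsilon_k$ for $k\ge K$, then
\[
(k+1)^\theta s_{k+1}\le K^\theta s_K+\sum_{j=K}^k(j+1)^\theta\varepsilon_j,\qquad k\ge K.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $j\ge\ell$ we have $\eta_j^2\le\eta_j\eta_\ell$, so $s_{j+1}-D\eta_\ell\le(1-\eta_j)(s_j-D\eta_\ell)$. Iterate, and use $0\le1-\eta_j\le\exp(-\eta_j)$ and $s_\ell\le s_K+D\sum_{j=K}^{k-1}\eta_j^2$.

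(b) Multiply by $(k+1)^\theta$, use $(k+1)^\theta\exp(-\theta/k)\le k^\theta$, and sum.
\end{proof}

\section{Algorithm.}
Split $\{1,\dots,n\}$ into batches of equal size, and write $\nabla f_2^{[i]}$ for the average of the $\nabla\phi_j$ over the $i$th batch. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme eigenvalues of $BB^T$. Thus $B$ has full row rank exactly when $\rho_{\min}>0$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{SPDFP} \cite[Algorithm 1]{ZZ}

\smallskip
Fix $x_1\in\R^d$, $v_1\in\R^m$, $c>0$, $\alpha\in(0,1]$ and $0<\lambda\le1/\rho_{\max}$. For $k=1,2,\dots$, draw a batch $i_k$ uniformly and independently of the past, and compute
\begin{align*}
\gamma_k&=c/k^\alpha,\qquad g_k=\nabla f_2^{[i_k]}(x_k),\qquad x_{k+\frac12}=x_k-\gamma_kg_k,\\
v_{k+1}&=\tfrac{\lambda}{\gamma_k}\big(I-\Prox_{\frac{\gamma_k}{\lambda}f_1}\big)\big(Bx_{k+\frac12}+\tfrac{\gamma_k}{\lambda}(I-\lambda BB^T)v_k\big),\\
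x_{k+1}&=x_{k+\frac12}-\gamma_kB^Tv_{k+1}.
\end{align*}
\end{minipage}}
\end{center}

Each iterate takes finitely many values, so all expectations below are finite. Given the past, $g_k$ has mean $\nabla f_2(x_k)$.

The condition on $\lambda$ provides a symmetric matrix $S$ such that
\begin{equation}\label{S}
BB^T+S^2=\lambda^{-1}I.
\end{equation}
Let $y_k$ be the proximal point computed at step $k$, that is, $y_k=Bx_{k+\frac12}+\gamma_kS^2v_k-\frac{\gamma_k}{\lambda}v_{k+1}$. By \eqref{S} and the optimality condition for $\Prox$,
\begin{equation}\label{y}
y_k=Bx_{k+1}+\gamma_kS^2(v_k-v_{k+1}),\qquad v_{k+1}\in\partial f_1(y_k).
\end{equation}

\section{Convergence analysis.}
As in \cite{ZZ}, the dual error is measured from a multiplier $v^*$:
\begin{equation}\label{kkt}
v^*\in\partial f_1(Bx^*),\qquad \nabla f_2(x^*)+B^Tv^*=0.
\end{equation}
A multiplier exists if the range of $B$ meets the relative interior of $\operatorname{dom}f_1$ \cite[Theorems 23.8 and 23.9]{Roc}. In particular it exists if $B$ has full row rank or $f_1$ is finite. For problems without one, see Remark \ref{nomult}. Put $\delta_k=g_k-\nabla f_2(x^*)$.

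\begin{lemma}\label{key}
For every $k$ and every choice of batches,
\begin{equation}\label{keyeq}
\|x_{k+1}-x^*\|^2+\frac{\gamma_k^2}{\lambda}\|v_{k+1}-v^*\|^2
\le\|x_k-x^*-\gamma_k\delta_k\|^2+\gamma_k^2\|S(v_k-v^*)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Consider two vectors of $\R^{d+m}$ and their sum:
\[
U=\begin{pmatrix}x_{k+1}-x^*\\ \gamma_kS(v_k-v_{k+1})\end{pmatrix},\quad
V=\gamma_k\begin{pmatrix}B^T(v_{k+1}-v^*)\\ S(v_{k+1}-v^*)\end{pmatrix},\quad
U+V=\begin{pmatrix}x_k-x^*-\gamma_k\delta_k\\ \gamma_kS(v_k-v^*)\end{pmatrix}.
\]
By \eqref{y} and monotonicity, $\langle U,V\rangle=\gamma_k\langle y_k-Bx^*,v_{k+1}-v^*\rangle\ge0$. Hence $\|U\|^2+\|V\|^2\le\|U+V\|^2$. Finally, $\|U\|\ge\|x_{k+1}-x^*\|$, and $\|V\|^2=\frac{\gamma_k^2}{\lambda}\|v_{k+1}-v^*\|^2$ by \eqref{S}.
\end{proof}

What is left is an ordinary stochastic gradient step. Write $c_0=\nu c$ and
\[
e_k=\E\|x_k-x^*\|^2,\quad q_k=\tfrac1\lambda\E\|v_k-v^*\|^2,\quad a_k=e_k+\gamma_k^2q_k,\quad r_k=\E\langle\delta_k,x_k-x^*\rangle.
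\]
Unbiasedness and \eqref{std} give $r_k=\E\langle\nabla f_2(x_k)-\nabla f_2(x^*),x_k-x^*\rangle\ge\nu e_k$. The only further property of the gradients that we use is that, for some $L>0$ and $\sigma\ge0$,
\begin{equation}\label{H}
\E\|\delta_k\|^2\le Lr_k+\sigma^2\qquad\text{for all }k.
\end{equation}
Bounds of this type are standard; compare \cite[(4.10)]{RVV14} and \cite[Assumption 1]{SCMR}. Sections \ref{bd} and \ref{unbd} check \eqref{H} under the two sets of hypotheses of \cite{ZZ}.

\begin{theorem}\label{main}
Assume \eqref{kkt} and \eqref{H}.
\begin{itemize}
\item[(i)] If $B$ has full row rank and $\gamma_K\le\min\{1/L,\ \lambda\rho_{\min}/\nu\}$, then
\begin{equation}\label{rec}
a_{k+1}\le(1-\nu\gamma_k)a_k+\sigma^2\gamma_k^2\qquad\text{for all }k\ge K.
\end{equation}
\item[(ii)] For arbitrary $B$ we have $a_k=\OO\big(k^{-\theta}\sum_{j=1}^kj^{\theta-2\alpha}\big)$, where $\theta=\min\{c_0,2\alpha\}$. In particular, $a_k\to0$ if $\alpha>1/2$.
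\end{itemize}
\end{theorem}

\begin{proof}
Let $\gamma_k\le1/L$. By \eqref{H} and $r_k\ge\nu e_k$,
\begin{equation}\label{sgd}
\E\|x_k-x^*-\gamma_k\delta_k\|^2\le e_k-\gamma_k(2-L\gamma_k)r_k+\sigma^2\gamma_k^2\le(1-\nu\gamma_k)e_k+\sigma^2\gamma_k^2.
\end{equation}
Since $\lambda S^2\preceq(1-\lambda\rho_{\min})I$, Lemma \ref{key} yields
\begin{equation}\label{master}
e_{k+1}+\gamma_k^2q_{k+1}\le(1-\nu\gamma_k)e_k+(1-\lambda\rho_{\min})\gamma_k^2q_k+\sigma^2\gamma_k^2.
\end{equation}

(i) The left side of \eqref{master} is at least $a_{k+1}$, and $1-\lambda\rho_{\min}\le1-\nu\gamma_k$ for $k\ge K$.

(ii) For $k\ge2$ put $b_k=e_k+\gamma_{k-1}^2q_k\ge a_k$. Both $1-\nu\gamma_k$ and $\gamma_k^2/\gamma_{k-1}^2=(1-1/k)^{2\alpha}$ are at most $\exp(-\theta/k)$. So \eqref{master} gives $b_{k+1}\le\exp(-\theta/k)b_k+\sigma^2\gamma_k^2$ for large $k$, and Lemma \ref{seq}(b) gives the stated bound. That bound is $\OO((k^{-\theta}+k^{1-2\alpha})\log k)$, which tends to zero if $\alpha>1/2$.
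\end{proof}

\begin{corollary}\label{rate}
In the setting of Theorem \ref{main}(i), let $k\ge2K$. If $\alpha<1$, put $\kappa=c_0(1-2^{\alpha-1})/(1-\alpha)>0$. Then
\begin{equation}\label{rate1}
a_{k+1}\le\frac{2^\alpha c\sigma^2}{\nu k^\alpha}+\Big(a_K+c^2\sigma^2\sum_{j=K}^{k-1}j^{-2\alpha}\Big)\exp\big(-\kappa(k+1)^{1-\alpha}\big)=\OO(k^{-\alpha}).
\end{equation}
If $\alpha=1$, then
\begin{equation}\label{rate2}
a_{k+1}\le\frac{1}{(k+1)^{c_0}}\Big(K^{c_0}a_K+c^2\sigma^2\sum_{j=K}^k\frac{(j+1)^{c_0}}{j^2}\Big)=
\begin{cases}
\OO(k^{-1}) & \text{if }c_0>1,\\
\OO(k^{-1}\log k) & \text{if }c_0=1,\\
\OO(k^{-c_0}) & \text{if }c_0<1.
\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
For $\alpha<1$, apply Lemma \ref{seq}(a) to \eqref{rec} with $\eta_j=\nu\gamma_j\le\lambda\rho_{\min}\le1$, $D=\sigma^2/\nu^2$ and $\ell=\lceil k/2\rceil$. Here $\sum_{j=\ell}^k\eta_j\ge c_0\int_{(k+1)/2}^{k+1}t^{-\alpha}dt=\kappa(k+1)^{1-\alpha}$. For $\alpha=1$, apply Lemma \ref{seq}(b) with $\theta=c_0$.
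\end{proof}

\subsection{Bounded gradient.}\label{bd}
In the first setting of \cite{ZZ}, $f_2=l+\frac\nu2\|\cdot\|^2$, where $l$ is an average of convex losses with uniformly bounded gradients, and $g_k=\nabla l^{[i_k]}(x_k)+\nu x_k$. Their constant $M$ is an upper bound for $4\big(\E\|\nabla l^{[i_k]}(x_k)\|^2+\|\nabla l(x^*)\|^2\big)$. Then
\[
\E\|\delta_k\|^2-2\nu r_k\le\E\|\delta_k-\nu(x_k-x^*)\|^2=\E\|\nabla l^{[i_k]}(x_k)-\nabla l(x^*)\|^2\le M/2.
\]
Thus \eqref{H} holds with $L=2\nu$ and $\sigma^2=M/2$. Theorem \ref{main} gives \cite[Theorems 4.2 and 4.4]{ZZ}, with the same threshold on $\gamma_K$ and half the noise constant.

\subsection{Unbounded gradient.}\label{unbd}
In the second setting, $\nabla f_2$ is $\frac1\beta$-Lipschitz and $\E\|g_k-\nabla f_2(x_k)\|^2\le C_1\E\|x_k\|^2+C_2$ for all $k$. By unbiasedness and \eqref{std},
\begin{align*}
\E\|\delta_k\|^2&=\E\|\nabla f_2(x_k)-\nabla f_2(x^*)\|^2+\E\|g_k-\nabla f_2(x_k)\|^2\\
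&\le r_k/\beta+2C_1e_k+2C_1\|x^*\|^2+C_2.
\end{align*}
Thus \eqref{H} holds with $L=1/\beta+2C_1/\nu$ and $\sigma^2=2C_1\|x^*\|^2+C_2$. Theorem \ref{main} gives \cite[Theorems 4.6 and 4.7]{ZZ}, where the weaker values $1/(2L)$ and $2\sigma^2$ stand in place of our $1/L$ and $\sigma^2$.

\medskip
This completes the proof in both settings. Table \ref{tab2} compares the conclusions.

\begin{table}[ht]
\centering
\caption{Results for $e_k=\E\|x_k-x^*\|^2$ under \eqref{kkt}. Rates at $\alpha=1$ are shown for $c_0>1$.}\label{tab2}
\smallskip
\begin{tabular}{|l|c|c|l|}
\hline
Hypothesis & $\alpha$ & \cite{ZZ} & This paper\\
\hline
$B$ of full row rank & $(0,1]$ & $\OO(k^{-\alpha})$ & $\OO(k^{-\alpha})$, Corollary \ref{rate}\\
any $B$ & $(1/2,1]$ & $\liminf e_k=0$ & $\lim e_k=0$, Theorem \ref{main}(ii)\\
any $B$ & $1$ & no rate & $\OO(1/k)$, Theorem \ref{main}(ii)\\
any $B$, Lipschitz $f_1$ & $(0,1]$ & no rate & $\OO(k^{-\alpha})$, Remark \ref{rank}\\
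\hline
\end{tabular}
\end{table}

\begin{remark}\label{rank}
For $\alpha=1$, Theorem \ref{main}(ii) gives all three orders in \eqref{rate2} for arbitrary $B$. The decay of the weight $\gamma_k^2$ takes the place of dual contraction, as in the deterministic accelerated methods of \cite{CP,CMR}.

If $f_1$ is $G$-Lipschitz, the rank condition can be dropped for every $\alpha$. Indeed, \eqref{y} gives $q_k\le4G^2/\lambda$ for $k\ge2$. By \eqref{master}, $e_k$ then satisfies \eqref{rec} for large $k$, with $\sigma^2+4G^2/\lambda$ in place of $\sigma^2$. This covers every penalty $\mu\|Bx\|_1$.
\end{remark}

\begin{remark}\label{nomult}
In \cite[Lemma 3.2]{ZZ}, \eqref{kkt} is deduced from the sub-differential chain rule, which can fail for rank-deficient $B$ and extended-valued $f_1$. Their assertion that $\liminf_ke_k=0$ for $\alpha>1/2$ is nevertheless true under \eqref{H} alone. See Section \ref{app2}.
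\end{remark}

\section{Conclusions.}
One use of monotonicity reduces the analysis of SPDFP to that of a plain stochastic gradient step. This recovers the results of Zhu and Zhang with smaller constants. It also shows that the rank condition can matter for the order of convergence only when $\alpha<1$ and $f_1$ is not Lipschitz. We have not determined whether it is needed there.

\section{Appendix.}
Neither part of this appendix is used in the proof of Theorem \ref{main} or Corollary \ref{rate}.

\subsection{Closed forms of the bounds.}
Put $\varphi_t(k)=\int_1^ks^{t-1}ds$. In our notation, \cite[Corollaries 4.5 and 4.8]{ZZ} bound $a_{k+1}$, for $k\ge2K$, by
\begin{align*}
&\Big(2c^2\sigma^2\varphi_{1-2\alpha}(k)+a_K\exp\frac{c_0K^{1-\alpha}}{1-\alpha}\Big)\exp\big(-\kappa(k+1)^{1-\alpha}\big)+\frac{2^{1+\alpha}c\sigma^2}{\nu(k-2)^\alpha} &&\text{if }\alpha<1,\\
&(k+1)^{-c_0}\Big(K^{c_0}a_K+2c^2\sigma^2(1+1/K)^{c_0}\varphi_{c_0-1}(k)\Big) &&\text{if }\alpha=1.
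\end{align*}
The first follows from \eqref{rate1}. Indeed, $\int_j^{j+1}(j/s)^{2\alpha}ds\ge j/(j+1)\ge1/2$, so $\sum_{j=1}^{k-1}j^{-2\alpha}\le2\varphi_{1-2\alpha}(k)$.

The second follows from \eqref{rate2} when $K\ge2$. Since $j+1\le(1+1/K)j$ for $j\ge K$, it suffices to show $\sum_{j=2}^kj^{t-1}\le2\varphi_t(k)$ for $t=c_0-1$. If $t\le1$, the sum is at most $\varphi_t(k)$. If $t>1$, it is at most $\varphi_t(k)+k^{t-1}$. In that case $t\le k-1$ because $c_0\le K$, and so $tk^{t-1}\le k^t-k^{t-1}\le t\varphi_t(k)$.

The restriction $K\ge2$ appears in \cite[Theorem 3.2]{RVV14} but is not stated in \cite{ZZ}. The second closed form can fail without it. Take $d=m=1$, $B=1$, $f_1=0$, $\phi_{1,2}(x)=(x\pm1)^2/2$, batches of size one, $\lambda=1/2$ and $x_1=v_1=0$, with $\nu=\beta=C_1=C_2=1$. As $c\to0$, we have $a_3=c^2(1-c/2)^2+c^2/4\sim5c^2/4$, whereas the closed form at $K=1$, $k=2$ is asymptotic to $c^2$. The bound \eqref{rate2} remains valid for $K=1$.

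\subsection{Proof of Remark \ref{nomult}.}\label{app2}
We use an approximate multiplier. The conjugate of $f_1\circ B$ is the lower semi-continuous hull of $w\mapsto\inf\{f_1^*(u):B^Tu=w\}$ \cite[Theorem 16.3]{Roc}. At $w=-\nabla f_2(x^*)\in\partial(f_1\circ B)(x^*)$ its value is $\langle w,x^*\rangle-f_1(Bx^*)$. Hence, given $\varepsilon>0$, there is a $u$ such that, with $\xi=\nabla f_2(x^*)+B^Tu$,
\[
\|\xi\|^2\le\varepsilon,\qquad f_1^*(u)\le\langle u,Bx^*\rangle-f_1(Bx^*)+\varepsilon.
\]
The second inequality implies $f_1(y_k)\ge f_1(Bx^*)+\langle u,y_k-Bx^*\rangle-\varepsilon$. Adding the subgradient inequality for $v_{k+1}\in\partial f_1(y_k)$ gives $\langle y_k-Bx^*,v_{k+1}-u\rangle\ge-\varepsilon$.

Replace $v^*$ by $u$ in $V$ and in $a_k$. The proof of Lemma \ref{key} then gives \eqref{keyeq} with $u$ for $v^*$, with $\delta_k+\xi$ for $\delta_k$, and with an extra $2\gamma_k\varepsilon$ on the right. Use \eqref{sgd}, which does not involve $v^*$, together with
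\[
\|z-\gamma_k\xi\|^2\le(1+\nu\gamma_k/2)\|z\|^2+(\gamma_k^2+2\gamma_k/\nu)\varepsilon.
\]
For $\gamma_k\le\min\{1/L,1/\nu\}$ this yields
\[
a_{k+1}\le a_k-\tfrac\nu2\gamma_ke_k+2\sigma^2\gamma_k^2+\big(2+\tfrac3\nu\big)\varepsilon\gamma_k.
\]
Since $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, summation gives $\frac\nu2\liminf_ke_k\le(2+\frac3\nu)\varepsilon$. Let $\varepsilon\to0$. \qed

\begin{thebibliography}{99}

\bibitem{BM} F. Bach and E. Moulines, \emph{Non-asymptotic analysis of stochastic approximation algorithms for machine learning}, Advances in Neural Information Processing Systems 24, 2011.

\bibitem{CP} A. Chambolle and T. Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011), pp.~120--145.

\bibitem{CHZ} P. Chen, J. Huang, and X. Zhang, \emph{A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration}, Inverse Problems, 29 (2013), 025011.

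\bibitem{Chung} K. L. Chung, \emph{On a stochastic approximation method}, Ann. Math. Statist., 25 (1954), pp.~463--483.

\bibitem{CMR} L. Condat, G. Malinovsky, and P. Richt\'arik, \emph{Distributed proximal splitting algorithms with rates and acceleration}, Front. Signal Process. (2022), arXiv:2010.00952.

\bibitem{CR} L. Condat and P. Richt\'arik, \emph{RandProx: Primal-dual optimization algorithms with randomized proximal updates}, arXiv:2207.12891.

\bibitem{DST} Y. Drori, S. Sabach, and M. Teboulle, \emph{A simple algorithm for a class of nonsmooth convex-concave saddle-point problems}, Oper. Res. Lett., 43 (2015), pp.~209--214.

\bibitem{LV} I. Loris and C. Verhoeven, \emph{On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty}, Inverse Problems, 27 (2011), 125007.

\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

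\bibitem{OV} D. O'Connor and L. Vandenberghe, \emph{On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting}, Math. Program., 179 (2020), pp.~85--108.

\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{RVV14} L. Rosasco, S. Villa, and B. C. V\~u, \emph{Convergence of stochastic proximal gradient algorithm}, arXiv:1403.5074.

\bibitem{RVV16} L. Rosasco, S. Villa, and B. C. V\~u, \emph{A first-order stochastic primal-dual algorithm with correction step}, arXiv:1602.07872.

\bibitem{SCMR} A. Salim, L. Condat, K. Mishchenko, and P. Richt\'arik, \emph{Dualize, split, randomize: Toward fast nonsmooth optimization algorithms}, arXiv:2004.02635.

\bibitem{ZZ} Y.-N. Zhu and X. Zhang, \emph{Stochastic primal dual fixed point method for composite optimization}, arXiv:2004.09071, 2020.

\end{thebibliography}

\end{document}
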